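# The price of easy data: A classification of adaptivity in adversarial partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial monitoring game with minimax regret $n^{2/3}$ may contain a subgame in which regret $\sqrt n$ is possible. Lattimore and Szepesvári (2018) asked whether one policy can achieve both rates. We show that in general it cannot, and we determine the trade-off for every finite hard game and every locally observable subgame. Up to a factor $\log^{1/3}n$ there are exactly four Pareto frontiers. Regret $O(\sqrt n)$ in the subgame costs $n^{2/3}$, $n^{3/4}$ or $n$ in the worst case. Keeping the optimal worst-case rate allows $n^{1/2}$, $n^{8/15}$ or $n^{2/3}$ in the subgame. For arbitrary families of subgames, we give a one-round coefficient that determines, up to logarithms, which rates of order at least $\sqrt n$ are simultaneously achievable.

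## 1 Introduction

In partial monitoring a learner repeatedly chooses an action and receives a signal, which need not reveal its loss. The model is due to Rustichini (1999). Work by Piccolboni and Schindelhauer (2001), Cesa-Bianchi et al. (2006), Foster and Rakhlin (2012) and Bartók et al. (2014) led to a classification of finite games, completed by Lattimore and Szepesvári (2018). Every game is trivial, easy, hard or hopeless, with minimax regret of order $0$, $\sqrt n$, $n^{2/3}$ or $n$.

A hard game can become easy when the adversary uses only some of its outcomes. Lattimore and Szepesvári single out the problem of exploiting this without being told. They ask for regret $O(\sqrt n)$ when the adversary stays in a locally observable subgame and $O(n^{2/3})$ otherwise.

The closest earlier result is by Bartók et al. (2012). For i.i.d. outcomes they obtain both rates, up to logarithms, when the easy distributions are bounded away from every cell boundary that is not locally observable. This is a sufficient condition in the stochastic setting. Other kinds of easy data are studied by Mitra and Gopalan (2020) and Tsuchiya et al. (2023). Pareto frontiers are known for particular bandit problems (Lattimore, 2015; Marinov and Zimmert, 2021; Liu et al., 2024), where the learner sees its loss. The general complexity measures of Lattimore (2022), Foster et al. (2022) and Chen and Rakhlin (2025) address a single worst-case rate.

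**Contributions**

- We classify the locally observable subgames of hard games into four types and find the Pareto frontier of each (Theorem 1). All four types occur, and only one admits the hoped-for rates. The bounds match up to constants, apart from a term $n^{2/3}\log^{1/3}n$ in two types. This term cannot be removed in general.
- We give an algorithm that works with a separate regret budget for each subgame in a family (Theorem 2).
- We show that the coefficient governing this algorithm is also a lower bound (Theorem 3). This needs no observability assumption, and the gap is polylogarithmic in the number of actions.

**Problem setup.** A game $G$ has $K$ actions, $E$ outcomes and $F$ signals. Action $c$ has a loss vector $\ell_c\in[0,1]^E$ and a column-stochastic matrix $S_c\in[0,1]^{F\times E}$. Let $S$ be the matrix obtained by stacking the $S_c$. The adversary fixes outcomes $i_1,\dots,i_n$ in advance. In round $t$ the learner plays $A_t$ and sees a signal $\Phi_t$ drawn from column $i_t$ of $S_{A_t}$. Deterministic feedback is a special case.

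A *subgame* is a nonempty set $J\subseteq[E]$. The regret of a policy $\pi$ on $J$ is
$$R_n(\pi,J)=\max_{i_{1:n}\in J^n}\ \max_{a\in[K]}\ \mathbb E\sum_{t=1}^n(\ell_{A_ti_t}-\ell_{ai_t}),$$
and $R_n(\pi)=R_n(\pi,[E])$. An adversary confined to a polytope of distributions is covered by adding its vertices as new outcomes.

Let $\mathcal P_J$ be the set of distributions on $J$, and $\mathcal P=\mathcal P_{[E]}$. The *gap* of $c$ at $u\in\mathcal P$ is $\Delta(c,u)=\max_a\langle\ell_c-\ell_a,u\rangle$. When the outcomes are i.i.d. with law $u\in\mathcal P_J$,
$$R_n(\pi,u):=\mathbb E_u\sum_{t=1}^n\Delta(A_t,u)\le R_n(\pi,J).$$
Norms and distances are in $\ell_1$. The symbol $\lesssim$ hides constants depending only on $G$ and $J$.

**Example 1.** An outcome is a label $x\in\{0,1\}$ together with a surcharge $y\in\{0,1\}$. The learner may guess the label, suffering the zero-one loss and seeing nothing. It may instead *ask*, which reveals $x$ and costs $(1+y)/2$. The game is hard and the subgame $\{y=0\}$ is easy. Regret $O(\sqrt n)$ in the subgame sometimes requires asking in a constant fraction of the rounds. Since the surcharge is invisible, this forces linear regret in the full game.

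**Cell decomposition.** Let $A(u)=\{c:\Delta(c,u)=0\}$. A *cell* of $J$ is a set $\{u\in\mathcal P_J:a\in A(u)\}$ of dimension $|J|-1$. A *wall* is a nonempty intersection of two cells that has dimension $|J|-2$.

For a cell or wall $Q$, let $o_Q$ be its centroid and $A_Q$ the set of actions that are optimal throughout $Q$. Gaps are linear on $Q$, so $A(o_Q)=A_Q$. The support of $o_Q$ is all of $J$. For a wall this holds because there are cells on both sides of it. An action is *Pareto optimal* if it is optimal throughout a cell of $[E]$. Every $A(u)$ contains such an action.

**Observability.** For the wall $W$ between the cells of $a$ and $a'$, put $\ell_W=\ell_a-\ell_{a'}$. A set of actions $O$ *observes* $W$ if $\langle\ell_W,z\rangle=0$ for every vector $z$ supported on $J$ with $S_cz=0$ for all $c\in O$. The subgame $J$ is *locally observable* if $A_W$ observes $W$ for each of its walls.

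The game is *globally observable* if $\ell_a-\ell_{a'}\perp\ker S$ for all Pareto optimal $a,a'$. It is *hard* if it is globally observable and $[E]$ is not locally observable. These are the usual definitions, written in terms of kernels.

**Auditable and secure actions.** Two further notions describe what happens when the adversary leaves $J$. Assume that $G$ is globally observable.

An action $c$ is *auditable* if $\Delta(c,v)\le\Delta(c,u)$ whenever $u\in\mathcal P_J$, $v\in\mathcal P$ and $Sv=Su$. The gap of a Pareto optimal action $a$ at $v$ depends only on $Sv$. Hence $a$ is auditable, and for every action $c$,
$$\Delta(c,v)-\Delta(c,u)=\langle\ell_c-\ell_a,v-u\rangle\qquad\text{whenever }Sv=Su.\tag{1}$$

Next, define
$$\phi_{cf}(u)=\Delta(c,u)\,(S_cu)_f,\qquad Z(u)=\{(c,f):\phi_{cf}(u)=0\}.$$
The coordinates in $Z(u)$ are cheap to monitor at $u$, because either the action is optimal or the signal should never occur. Note that $Z(o_Q)\subseteq Z(u)$ for $u\in Q$.

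An action $c\in A_Q$ is *secure on $Q$* if it is auditable and, for all $u_0,u\in Q$ and $v\in\mathcal P$,
$$Sv=Su\text{ on }Z(u_0)\quad\Longrightarrow\quad\langle\ell_c-\ell_a,v\rangle\le0\ \text{ for all }a\in A(u_0).\tag{2}$$
To interpret this, suppose that the adversary replaces $(1-t)u_0+tu$ by $(1-t)u_0+tv$ for a small $t$. A secure action remains optimal unless a cheap coordinate changes.

## 2 Classification theorem

Let $J$ be a locally observable subgame of a hard game. Its *type* is given by the first condition below that holds.

- **Type IV.** Some wall $W$ is not observed by the auditable actions in $A_W$.
- **Type III.** Some cell has no secure action.
- **Type II.** Some wall is not observed by the actions that are secure on it.
- **Type I.** None of the above.

Define $B_n(b)$ by the second column of the table.

| Type | Frontier $B_n(b)$ | Worst case, given $O(\sqrt n)$ on $J$ | Regret on $J$, given worst case $\tilde O(n^{2/3})$ |
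|---|---|---|---|
| I | $n^{2/3}$ | $\tilde\Theta(n^{2/3})$ | $O(n^{1/2})$ |
| II | $n^{2/3}+n^2b^{-5/2}$ | $\Theta(n^{3/4})$ | $\tilde\Theta(n^{8/15})$ |
| III | $nb^{-1/2}$ | $\Theta(n^{3/4})$ | $\tilde\Theta(n^{2/3})$ |
| IV | $n^2b^{-2}$ | $\Theta(n)$ | $\tilde\Theta(n^{2/3})$ |

**Theorem 1.** *Let $J$ be a locally observable subgame of a hard game $G$. There is a constant $C$ such that the following hold for all sufficiently large $n$ and all $b\in[\sqrt n,n^{2/3}]$.*

*(a) Every policy with $R_n(\pi,J)\le b$ has $R_n(\pi)\ge B_n(b)/C$.*

*(b) Some policy has $R_n(\pi,J)\le Cb$ and*
$$R_n(\pi)\le\begin{cases}C\big(B_n(b)+n^{2/3}\log^{1/3}n\big)&\text{in types I and II},\\ CB_n(b)&\text{in types III and IV}.\end{cases}$$

The last two columns of the table follow from the theorem. The range of $b$ is the natural one. Regret $O(n^{2/3})$ is achievable everywhere, and regret $o(\sqrt n)$ on $J$ is impossible unless one action is optimal throughout $\mathcal P_J$.

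The exponents have a simple explanation. A budget $b$ pays for about $b$ costly observations, which detect departures from $J$ of size $b^{-1/2}$. In type III an undetected departure harms the learner in all $n$ rounds. Learning on which side of a wall the adversary plays takes $n^2/b^2$ observations. Each of them can secretly cost $b^{-1/2}$ in type II and a constant in type IV.

Part (b) is proved in Section 4 and part (a) in Appendix D. Appendix F gives a game of each type with deterministic feedback. It also gives a game in which the logarithmic term is necessary.

**Remark 1.** The type can be found with polynomially many linear programs. Auditability is a linear condition by (1). In (2) it suffices, for each $a$, to take one $u_0$ in the relative interior of $\{u\in Q:a\in A(u)\}$, where $Z(u_0)$ is smallest.

## 3 Algorithm for families of subgames

In this section $G$ is any game, $J_1,\dots,J_N$ are subgames and $b_1,\dots,b_N\ge1$ are regret budgets.

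**Measuring information.** For distributions $P,P'$ on a finite set let
$$D(P,P')=\sum_f\frac{(P_f-P'_f)^2}{P_f+P'_f},\qquad D_c(u,v)=D(S_cu,S_cv),$$
with $0/0=0$. This is the triangular discrimination. It is jointly convex and lies between one and two times $\sum_f(\sqrt{P_f}-\sqrt{P'_f})^2$. We use the standard inequalities
$$\|P-P'\|^2\le2D(P,P')\le4\,\mathrm{KL}(P,P'),\qquad D(P,P'')\le4D(P,P')+4D(P',P'').\tag{3}$$

**The coefficient.** Define
$$\kappa_n=\sup_{H,w,(\nu_h)}\ \min_{c\in[K]}\ \frac{\sum_{h\in H}\mathbb E_{v\sim\nu_h}\Delta(c,v)/b_h}{1/n+\sum_{h\in H}\mathbb E_{v\sim\nu_h}D_c(v,w)}.\tag{4}$$
The supremum is over nonempty $H\subseteq[N]$, points $w\in\mathcal P$ and finitely supported distributions $\nu_h$ on $\mathcal P_{J_h}$. Every subgame in $H$ has full weight in the denominator. This differs from the usual information ratio, and it accounts for the progress made by ruling a subgame out.

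Write $\mathbb E_{p,i}$ for expectation over an action $c\sim p$ and its signal $f$ under outcome $i$.

> **Algorithm 1.** The inputs are the subgames, the budgets, a horizon parameter $n$, a number $\kappa\ge\kappa_n$ and $\delta\in(0,1]$. Start with $H=[N]$, weights $\omega_k=1/(NK)$ for $k\in[N]\times[K]$, and $Y_h=0$. In each round:
>
> 1. Let $q$ be $\omega$ restricted to $H\times[K]$ and normalized.
> 2. Find a distribution $p$ on $[K]$ and functions $g_k:[K]\times[F]\to\mathbb R$ and $s_h:[K]\times[F]\to[-2,2]$ such that
> $$\sum_{k\in H\times[K]}q_ke^{g_k(c,f)}\le1\quad\text{for all }c,f,\tag{5}$$
> and, for all $k=(h,a)\in H\times[K]$ and $i\in J_h$,
> $$\mathbb E_{p,i}[e^{s_h}]\le1,\tag{6}$$
> $$\frac{\mathbb E_{p,i}[\ell_{ci}-\ell_{ai}]}{b_h}\le\kappa\Big(\frac1n+4\,\mathbb E_{p,i}\Big[9Ng_k+\sum_{j\in H}s_j\Big]\Big).\tag{7}$$
> 3. Play $A_t\sim p$. For $k\in H\times[K]$ multiply $\omega_k$ by $e^{g_k(A_t,\Phi_t)}$. For $h\in H$ add $s_h(A_t,\Phi_t)$ to $Y_h$.
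> 4. Remove from $H$ each $h$ with $Y_h\ge\log(1/\delta)$. Once $H$ is empty, play arbitrarily.

**Description.** Choosing the action distribution and the estimators together is the exploration-by-optimization method of Lattimore and Szepesvári (2020) and Lattimore and György (2021). Chen and Rakhlin (2025) apply it to constrained adversaries. Here the program also chooses a sequential test $s_h$ of each subgame. By (7), regret must be paid for either by increasing the weight of the comparator or by collecting evidence against some subgame. The next lemma is proved in Appendix A.

**Lemma 1.** *The constraints (5)–(7) are feasible in every round.*

**Theorem 2.** *Suppose that all outcomes lie in $J_h$. Then Algorithm 1 removes $h$ with probability at most $\delta$. For every action $a$ and every bounded stopping time $\tau$ that is no later than the round in which $h$ is removed,*
$$\mathbb E\sum_{t=1}^\tau(\ell_{A_ti_t}-\ell_{ai_t})\le\kappa b_h\Big(\frac{\mathbb E[\tau]}n+36N\log\frac{eNK}\delta\Big).$$

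*Proof.* By (6), $e^{Y_h}$ is a nonnegative supermartingale, so the first claim is Ville's inequality. By (5), the total weight on $H\times[K]$ never increases. Hence $\sum_{t\le\tau}g_k(A_t,\Phi_t)\le\log(NK)$ for $k=(h,a)$. Also $Y_j\le\log(1/\delta)+2$ at all times and for every $j$. Now sum (7) over $t\le\tau$ and take expectations. ∎

The coefficient is also necessary. For the next statement let the budgets be functions $b_h(m)\ge1$ of the horizon, with $b_h(m)/\sqrt m$ nondecreasing. Let $\kappa_n$ be (4) with budgets $b_h(n)$, and let
$$\rho_m=\inf_\pi\max_hR_m(\pi,J_h)/b_h(m).$$

**Theorem 3.** *Let $\Lambda=N\log(2nKN)$. There is a universal constant $C$ such that, for every game and family of subgames,*
$$\rho_n\le1+C\Lambda\kappa_n\qquad\text{and}\qquad\kappa_n\le C\Lambda\Big(1+\max_{m\le n}\rho_m\Big).$$

The first inequality is Theorem 2 with $\delta=1/n$. The second is proved in Appendix E. Thus the rates $b_h$ are simultaneously achievable up to polylogarithmic factors if and only if $\kappa_n$ grows at most polylogarithmically.

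## 4 Algorithm for locally observable subgames

Return to the setting of Theorem 1 and write $U=\mathcal P_J$. We first turn the definitions into quantitative bounds. The following lemma is proved in Appendix B.

**Lemma 2.** *There is a constant $C$ such that the following hold for all $u\in U$ and $v\in\mathcal P$.*

*(a) If $c$ is auditable and $a\in A(v)$ is Pareto optimal, then*
$$\Delta(c,v)+\Delta(a,u)\le\Delta(c,u)+C\|S(v-u)\|.$$

*(b) Let $c$ be secure on $Q$, and put $d=\operatorname{dist}(u,Q)$ and $r=d+\|S(v-u)\|$. Then, with $\max\emptyset=0$,*
$$\Delta(c,v)\lesssim d+r^2+\max\{|(S_{c'}(v-u))_f|:\phi_{c'f}(u)\le Cr\}.$$

*(c) Suppose that $v\in U$, that $a$ is optimal throughout a cell containing $u$, and that $\Delta(a,v)>0$. Then some wall $W$ satisfies*
$$\Delta(a,v)+\operatorname{dist}(u,W)\lesssim|\langle\ell_W,v-u\rangle|.$$

**Lemma 3.** *Let $b\in[\sqrt n,n^{2/3}]$. For the subgames $(J,[E])$ with budgets $(b,B_n(b))$ we have $\kappa_n\lesssim1$. The same holds for the single subgame $[E]$ with budget $n^{2/3}$.*

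*Proof.* Fix $H$, $w$ and $(\nu_h)$ in (4). For a nonnegative vector $p\in\mathbb R^K$ write $\Delta(p,v)=\sum_cp_c\Delta(c,v)$, and let $\mathbf 1_c$ be the $c$th basis vector. Assume first that $1\in H$, and let $u\in U$ be the mean of $\nu_1$.

**Step 1: Choosing the actions.** Take a cell $Q$ containing $u$. Choose $a\in A_Q$ to be secure on $Q$ in types I and II, and Pareto optimal otherwise.

For each wall $W$ let $O_W\subseteq A_W$ consist of the actions secure on $W$ in type I, the auditable actions in types II and III, and all of $A_W$ in type IV. In every case $O_W$ observes $W$. Put $d_W=\operatorname{dist}(u,W)$ and
$$T_c=\min\Big\{n^{2/3},\frac b{\Delta(c,u)}\Big\},\qquad\gamma_W=\frac1{b(b/n+d_W)},$$
$$p=\mathbf 1_a+\sum_c\frac{T_c}n\mathbf 1_c+\sum_W\sum_{c\in O_W}\gamma_W\mathbf 1_c.$$
Then
$$T_c\ge b,\qquad\gamma_W\le n/b^2\le1,\qquad\gamma_Wd_W\le1/b\le b/n\le n^{-1/3}.$$
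In particular $1\le\|p\|\lesssim1$. Since $\Delta(c,u)\lesssim d_W$ for $c\in A_W$, we also have $\Delta(p,u)\lesssim b/n$. Define
$$\iota=\iota(v)=1+n\sum_cp_cD_c(u,v).$$

**Step 2: Regret inside the subgame.** Let $v\in U$ with $\Delta(a,v)>0$. Take $W$ from Lemma 2(c) and put $y=\Delta(a,v)+d_W$. Since $O_W$ observes $W$, some $c\in O_W$ has $|\langle\ell_W,v-u\rangle|\lesssim\|S_c(v-u)\|$. By (3),
$$y^2\lesssim D_c(u,v)\le\frac\iota{n\gamma_W}\le\frac{\iota b}n\Big(\frac bn+y\Big).$$
It follows that $\Delta(a,v)\lesssim\iota b/n$ for all $v\in U$. The function $\Delta(c,\cdot)-\Delta(a,\cdot)$ is linear and $u$ is the mean of $\nu_1$. Therefore
$$\mathbb E_{\nu_1}\Delta(p,v)=\Delta(p,u)+\|p\|\,\mathbb E_{\nu_1}\Delta(a,v)\lesssim\frac bn\,\mathbb E_{\nu_1}\iota.\tag{8}$$

**Step 3: Regret in the full game.** Let $v\in\mathcal P$. For each action $c$ we have $D_c(u,v)\le\iota/T_c$, so $\|S(v-u)\|\lesssim\sqrt{\iota/b}$.

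Individual coordinates satisfy a better bound. If $x=(S_c(v-u))_f$ and $\sigma=(S_cu)_f$, then $x^2\le(2\sigma+|x|)\iota/T_c$. Using $\sigma/T_c\le n^{-2/3}+\phi_{cf}(u)/b$ gives
$$|x|\le\sqrt{2\sigma\iota/T_c}+\iota/T_c\lesssim\iota n^{-1/3}+\sqrt{\iota\,\phi_{cf}(u)/b}.$$
Suppose that $c$ is secure on a cell or wall at distance $d$ from $u$. Apply Lemma 2(b), where now $r\lesssim d+\sqrt{\iota/b}$. Since $b\ge\sqrt n$,
$$\Delta(c,v)\lesssim d+\iota n^{-1/3}+\sqrt{\iota d/b}+(\iota/b)^{3/4}\lesssim d+\iota n^{-1/3}.$$
If $c$ is only auditable and optimal on that cell or wall, Lemma 2(a) gives $\Delta(c,v)\lesssim d+\iota b^{-1/2}$.

The three parts of $p$ therefore contribute the following amounts to $n\Delta(p,v)/\iota$, up to constants.

- The action $a$ contributes at most $n^{2/3}$ if it is secure and $nb^{-1/2}$ otherwise.
- The terms $T_c/n$ contribute at most $n^{2/3}$.
- The actions in the sets $O_W$ contribute at most $n^{2/3}$ if they are secure, $n^{2/3}+n^2b^{-5/2}$ if they are auditable, and $n^2b^{-2}$ in any case.

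In our range of $b$ we have $\max\{n^{2/3},n^2b^{-5/2}\}\le nb^{-1/2}\le n^2b^{-2}$. So in all four types
$$\Delta(p,v)\lesssim\iota\,B_n(b)/n.\tag{9}$$

**Step 4: Combining the bounds.** By convexity, $D_c(u,w)\le\mathbb E_{\nu_1}D_c(v,w)$. Together with (3), (8) and (9), this gives
$$\sum_{h\in H}\frac{\mathbb E_{\nu_h}\Delta(p,v)}{b_h}\lesssim\sum_cp_c\Big(\frac1n+\sum_{h\in H}\mathbb E_{\nu_h}D_c(v,w)\Big).$$
Hence some action has a bounded ratio in (4).

It remains to treat the case where $H$ contains only the full game. Take $u=w$, a Pareto optimal $a\in A(w)$, and $p=\mathbf 1_a+n^{-1/3}\sum_c\mathbf 1_c$. Global observability gives $\Delta(a,v)\lesssim\|S(v-w)\|\lesssim\iota n^{-1/3}$. Thus (9) holds with $n^{2/3}$ in place of $B_n(b)$, and we conclude in the same way. ∎

*Proof of Theorem 1(b).* Let $\lambda=\log n$. The policy proceeds in stages $r=0,1,\dots$. Each stage starts Algorithm 1 afresh, with $\kappa$ equal to the constant from Lemma 3.

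1. If $2^rb>n^{2/3}$, use the single subgame $[E]$ with budget $n^{2/3}$ and $\delta=1/8$. Continue until the game ends, restarting after each removal.
2. Otherwise, if $2^r>\lambda$, use horizon parameter $m=\lceil n/\lambda\rceil$, subgames $(J,[E])$, budgets $(b,B_m(b))$ and $\delta=1/n$. Continue until the game ends. Lemma 3 applies because $\sqrt m\le b\le n^{2/3}/\lambda\le m^{2/3}$.
3. Otherwise use subgames $(J,[E])$, budgets $(2^rb,B_n(2^rb))$ and $\delta=1/8$. Move to the next stage as soon as either subgame is removed.

Fix a comparator and apply Theorem 2 conditionally on the past at the start of each run. A stage of the first kind has $O(1)$ runs in expectation, so it costs $O(n^{2/3})$. A stage of the second kind costs $O(\lambda b)$ on $J$ and $O(\lambda B_m(b))$ in general.

If all outcomes lie in $J$, then stage $r$ is reached with probability at most $4^{-r}$. It costs $O(2^rb)$ whatever its kind. Hence $R_n(\pi,J)\lesssim b$. For arbitrary outcomes,
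$$R_n(\pi)\lesssim\sum_{r\le\log_2\lambda}B_n(2^rb)+n^{2/3}+\lambda B_m(b).$$
In types III and IV the sum is geometric and $\lambda B_m(b)\lesssim B_n(b)$. In types I and II the right side is $O(B_n(b)+n^{2/3}\log\lambda+n^{2/3}\lambda^{1/3})$. ∎

## 5 Summary and open problems

Local observability of a subgame does not determine whether a learner can adapt to it. The learner must also check that the actions it uses, both for low loss and for information, remain good outside the subgame. The cost of this check gives four frontiers.

Three questions remain. The term $n^{2/3}\log^{1/3}n$ is necessary in some games, but we have not determined exactly which. We have not treated budgets below $\sqrt n$, which are meaningful when one action is optimal throughout the subgame. Finally, for general families Theorem 3 describes the achievable rates through $\kappa_n$, and it would be interesting to have a combinatorial description like that of Theorem 1.

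## References

- G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and Cs. Szepesvári. Partial monitoring – classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- G. Bartók, N. Zolghadr and Cs. Szepesvári. An adaptive algorithm for finite stochastic partial monitoring. *ICML*, 2012.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
- F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- D. J. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- D. P. Foster and A. Rakhlin. No internal regret via neighborhood watch. *AISTATS*, 2012.
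- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*, 2022.
- T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.
- T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. arXiv:1805.09247, 2018.
- T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- Z. Liu, I. Attias and D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
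- S. Mitra and A. Gopalan. On adaptivity in information-constrained online learning. *AAAI*, 2020.
- A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. *COLT*, 2001.
- A. Rustichini. Minimizing regret: The general case. *Games and Economic Behavior*, 1999.
- T. Tsuchiya, S. Ito and J. Honda. Best-of-both-worlds algorithms for partial monitoring. *ALT*, 2023.

## A Proof of Lemma 1

A *pure decision* consists of an action $c$, vectors $g_k\in[-\log2,\log(1/q_k)]^F$ satisfying (5), and vectors $s_h\in[-2,2]^F$. These form a compact set. It suffices to find a mixture of pure decisions that satisfies (6) and (7) on average. Indeed, we may then replace $g$ and $s$ by their conditional means given $c$, and Jensen's inequality preserves the constraints. For actions of probability zero set $g=s=0$.

Suppose that no such mixture exists. By separation, there are nonnegative multipliers for (6) and (7) such that every pure decision has a positive weighted violation. The multipliers of (7) are not all zero, since $s=0$ satisfies (6). Normalize them to sum to one.

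Group the multipliers over the outcomes $i$. For each $h$ this gives a multiple of (6), evaluated at a distribution $u_h\in\mathcal P_{J_h}$. For each $k=(h,a)$ it gives $\mu_k$ times (7), evaluated at a distribution $v_k\in\mathcal P_{J_h}$, where $\sum_k\mu_k=1$. When a group has weight zero, choose its distribution arbitrarily.

Let $w=\sum_kq_kv_k$. Let $\nu_h$ put mass $\mu_{(h,a)}$ on $v_{(h,a)}$ for each $a$, and its remaining mass on $u_h$. By (4), some action $c$ satisfies
$$\sum_{k=(h,a)}\frac{\mu_k\Delta(c,v_k)}{b_h}\le\kappa\Big(\frac1n+\sum_k\mu_kD_c(v_k,w)+\sum_{h\in H}D_c(u_h,w)\Big).\tag{10}$$
Write $\bar v=S_cv$ for any $v$, and define coordinatewise
$$g_k=\log\frac{\bar v_k+\bar w}{2\bar w},\qquad\xi_h=\frac{\bar w-\bar u_h}{2(\bar w+\bar u_h)},\qquad s_h=\xi_h-\langle\bar u_h,\xi_h+\xi_h^2\rangle.$$
Set $g_k$ or $\xi_h$ to zero where its denominator vanishes. This is a pure decision. It satisfies (6) at $u_h$, because $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1/2$.

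By concavity of the logarithm and (3),
$$\langle\bar v_k,g_k\rangle\ge\tfrac12\mathrm{KL}(\bar v_k,\bar w)\ge\tfrac14D_c(v_k,w).$$
For the tests, put $y=\bar v_k-\bar w$. Coordinatewise,
$$|y\xi_h|\le\frac{y^2}{\bar v_k+\bar w}+\frac{(2\bar w+|y|)\xi_h^2}4,\qquad\text{so}\qquad|y\xi_h|\le\frac{2y^2}{\bar v_k+\bar w}+\bar w\xi_h^2.$$
Consequently
$$\langle\bar v_k,s_h\rangle\ge\langle\bar w-\bar u_h,\xi_h\rangle-\langle\bar w+\bar u_h,\xi_h^2\rangle-2D_c(v_k,w)=\tfrac14D_c(u_h,w)-2D_c(v_k,w).$$
Adding these bounds gives
$$4\Big\langle\bar v_k,\,9Ng_k+\sum_{h\in H}s_h\Big\rangle\ge D_c(v_k,w)+\sum_{h\in H}D_c(u_h,w).$$
By (10), the weighted violation of this pure decision is at most zero. This is a contradiction. ∎

## B Proof of Lemma 2

We use the following form of the bound of Hoffman (1952).

> Let $\varphi$ and $\psi\ge0$ be continuous piecewise affine functions on a polytope. If $\varphi\le0$ wherever $\psi=0$, then $\varphi\le C\psi$ for some constant $C$.

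To prove it, subdivide the polytope so that both functions are affine on each piece, and check the finitely many vertices. Only finitely many pairs of functions occur below, so one constant serves for all of them.

**Part (a).** By (1), $\langle\ell_c-\ell_a,v-u\rangle\le0$ at every point of $U\times\mathcal P$ where $Sv=Su$. Hoffman's bound gives $\langle\ell_c-\ell_a,v-u\rangle\le C\|S(v-u)\|$. When $a\in A(v)$, the left side equals $\Delta(c,v)-\Delta(c,u)+\Delta(a,u)$.

**Part (b).** Let $u'\in Q$ be nearest to $u$, and let $a\in A(v)$ be Pareto optimal. Part (a) at $u'$ gives $\Delta(a,u')\lesssim r$.

If $a$ is optimal nowhere on $Q$, then $r\gtrsim1$ and the term $r^2$ suffices. Otherwise, apply Hoffman's bound on $Q$ to the distance from the set where $a$ is optimal. This gives $u_0\in Q$ with $a\in A(u_0)$ and $\|u_0-u'\|\lesssim r$. Thus $\|u_0-u\|\lesssim r$. Since $\phi$ is Lipschitz, $\phi_{c'f}(u)\lesssim r$ for every $(c',f)\in Z(u_0)$.

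There are finitely many possible sets $Z(u_0)$. By (2) and Hoffman's bound on $Q\times\mathcal P$,
$$\Delta(c,v)=\langle\ell_c-\ell_a,v\rangle\lesssim\max_{(c',f)\in Z(u_0)}|(S_{c'}(v-u'))_f|.$$
Replacing $u'$ by $u$ changes the maximum by at most $d$.

**Part (c).** As in the localization argument of Bartók et al. (2014), we follow the segment from $u$ to $v$. There are finitely many walls and both sides of the claim are continuous. We may therefore assume that $u$ is interior to the cell of $a$ and that the segment is in general position. It then passes through the cells of actions $a=a_0,\dots,a_k$, where $1\le k<K$, and consecutive cells share a wall $W_j$.

The linear function $\ell_{a_{j-1}}-\ell_{a_j}$ is nonpositive at $u$ and nonnegative at $v$. Hence $\Delta(a_j,u)$ is nondecreasing in $j$, and
$$\sum_{j=1}^k|\langle\ell_{W_j},v-u\rangle|=\langle\ell_a-\ell_{a_k},v-u\rangle=\Delta(a,v)+\Delta(a_k,u).$$
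Hoffman's bound also gives
$$\operatorname{dist}(u,W_j)\lesssim\Delta(a_{j-1},u)+\Delta(a_j,u)\le2\Delta(a_k,u).$$
The wall with the largest term in the sum has the required property. ∎

## C Change of measure

The first lemma is an analogue of the Hellinger inequalities used by Foster et al. (2021). The stopping argument in the second follows an idea of Lattimore (2022).

**Lemma 4.** *Fix a policy and a bounded random round $\tau$ such that $\{\tau\le t\}$ is determined by $A_1,\dots,A_t$. Let $d(v)$ be the divergence $D$ between the laws of $(A_1,\Phi_1,\dots,\Phi_{\tau-1},A_\tau)$ under $w$ and under $v$. For every function $X\in[0,x]$ of this history,*
$$d(v)\le4\,\mathbb E_w\sum_{t<\tau}D_{A_t}(v,w),\qquad\mathbb E_wX\le3\,\mathbb E_vX+x\,d(v).$$

*Proof.* Let $r$ be the likelihood ratio of the history under $v$ relative to $w$. The quantity $2/(1+r)$ starts at $1$, and its final expectation under $w$ is $1+d(v)/2$. Suppose that the current ratio is $r>0$ and that the next signal has laws $P$ under $w$ and $P'$ under $v$. The expected increment is
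$$\sum_f\frac{2P_f^2}{P_f+rP'_f}-\frac2{1+r}=\frac{2r^2}{(1+r)^2}\sum_f\frac{(P_f-P'_f)^2}{P_f+rP'_f}\le2D(P,P').$$
The increment is zero when $r=0$. Summing proves the first inequality. For the second, Cauchy–Schwarz gives
$$\mathbb E_wX-\mathbb E_vX\le\sqrt{x\,d(v)(\mathbb E_wX+\mathbb E_vX)}\le\tfrac12\big(x\,d(v)+\mathbb E_wX+\mathbb E_vX\big).\qquad∎$$

**Lemma 5.** *Let $w,v_1,\dots,v_M\in\mathcal P$, let $\kappa,\beta_1,\dots,\beta_M>0$, and let $\Gamma\ge0$. Suppose that a function $I$ satisfies, for all actions $c$,*
$$\sum_jD_c(v_j,w)\le I(c)\le\frac1\kappa\Big(\Gamma+\sum_j\frac{\Delta(c,v_j)}{\beta_j}\Big).$$
*For any policy $\pi$ run for $m$ rounds, the number $y=\mathbb E_w\min\{1/8,\sum_{t\le m}I(A_t)\}$ satisfies*
$$\kappa y\le2m\Gamma+6\sum_jR_m(\pi,v_j)/\beta_j.$$

*Proof.* Let $\tau$ be the first $t$ with $\sum_{s\le t}I(A_s)\ge1/8$, or $m$ if there is none. Lemma 4 gives $\sum_jd(v_j)\le4y$. Put $X_j=\min\{\kappa/8,\sum_{t\le\tau}\Delta(A_t,v_j)/\beta_j\}$. Using Lemma 4 again,
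$$\kappa y\le m\Gamma+\sum_j\mathbb E_wX_j\le m\Gamma+3\sum_j\frac{R_m(\pi,v_j)}{\beta_j}+\frac{\kappa y}2.\qquad∎$$

## D Lower bounds for Theorem 1

Let $R_n(\pi,J)\le b$, and let $B$ be any positive upper bound on $R_n(\pi)$. Each construction below uses a reference point $w$ and at most $K+2$ points $v_j$. Each $v_j$ has a budget $\beta_j\in\{b,B\}$, and $b$ is used only for points of $U$. Define the *score* of an action $c$ as
$$\frac{\sum_j\Delta(c,v_j)/\beta_j}{1/n+\sum_jD_c(v_j,w)}.$$
Apply Lemma 5 with $m=n$, $\Gamma=0$, $I$ equal to the denominator and $\kappa$ equal to the smallest score. Since $y=1/8$,
$$\text{some action has score at most }48(K+2).\tag{11}$$

**Step 1: Crossing a wall.** Suppose that a nonempty $O\subseteq A_W$ does not observe $W$. There is then a $z$ supported on $J$ with $\langle\ell_W,z\rangle=1$ and $S_cz=0$ for $c\in O$. Its coordinates sum to zero, so $v_\pm=o_W\pm\epsilon z$ lie in $U$ for small $\epsilon$. Comparing $c$ with the two actions that define $W$ gives
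$$\Delta(c,v_+)+\Delta(c,v_-)\ge\epsilon+2\Delta(c,o_W).$$
Since $o_W$ has support $J$, we have $D_c(v_\pm,o_W)\lesssim\epsilon^2$. This divergence is zero for $c\in O$.

Apply the construction first with $[E]$ in place of $J$, to a wall not observed by $O=A_W$. Take $w=o_W$, $\epsilon=n^{-1/3}$ and both budgets equal to $B$. Every score is $\gtrsim n^{2/3}/B$, so
$$B\gtrsim n^{2/3}\ge b.\tag{12}$$
This settles type I.

**Step 2: Leaving the subgame.** For a cell or wall $Q$ of $J$, define the cone
$$X_Q=\{x\in\mathbb R^E:x_i\ge0\text{ for }i\notin J,\ \ Sx=0\text{ on }Z(o_Q)\}.$$
For fixed $x\in X_Q$ and small $t>0$, the point $o_Q+tx$ lies in $\mathcal P$ and $D_c(o_Q+tx,o_Q)=O(t^2)$. This divergence is zero for $c\in A_Q$.

Call $c\in A_Q$ a *leader* on $Q$ if $\langle\ell_c-\ell_a,x\rangle\le0$ for all $a\in A_Q$ and $x\in X_Q$. We need three facts.

(i) If $c\in A_Q$ is not a leader, then some $x_c\in X_Q$ satisfies $\Delta(c,o_Q+tx_c)\gtrsim t$. This follows from the definition.

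(ii) Leaders are auditable. Indeed, if $u\in U$, $v\in\mathcal P$ and $Sv=Su$, then $v-u\in X_Q$. Apply (1) with a Pareto optimal $a\in A_Q$.

(iii) If some action $a$ is secure on $Q$, then so is every leader $c$. Under the hypothesis of (2) we have $v-u\in X_Q$. Hence $\langle\ell_c-\ell_a,v\rangle=\langle\ell_c-\ell_a,v-u\rangle\le0$, and the conclusion of (2) passes from $a$ to $c$.

**Step 3: Types II and IV.** Let $\theta>0$ be a small constant, chosen below. Until it is chosen, implied constants do not depend on it. By (12) we may assume that $b\le\theta^2n^{2/3}$. Put $\epsilon=b/(\theta n)$, so that $1/n\le\epsilon^2\le\theta^4/b$.

In type II, take a wall $W$ that is not observed by the set $O$ of actions secure on it. This set is nonempty, because an action secure on an adjacent cell is secure on $W$. By (iii), no $c\in A_W\setminus O$ is a leader. Take $x_c$ from (i) and set $t=\theta b^{-1/2}$.

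In type IV, take a wall $W$ that is not observed by the set $O$ of auditable actions in $A_W$. This set contains a Pareto optimal action $a$. For each $c\in A_W\setminus O$, equation (1) provides $x_c\in X_W$ with $Sx_c=0$ and $\langle\ell_c-\ell_a,x_c\rangle>0$. Let $t$ be a small constant.

In both cases use $w=o_W$, the points $v_\pm$ with budget $b$, and the points $o_W+tx_c$ with budget $B$. Every divergence from $w$ is $\lesssim\theta^2/b$. Up to constants, the score of $c$ is at least
$$\frac{n\epsilon}b=\frac1\theta\quad(c\in O),\qquad\frac t{B\epsilon^2}\quad(c\in A_W\setminus O),\qquad\frac1{\theta^2}\quad(c\notin A_W).$$
Choose $\theta$ so that the first and third scores exceed the bound in (11). Then $B\gtrsim t/\epsilon^2$. This has order $n^2b^{-5/2}$ in type II and $n^2b^{-2}$ in type IV.

**Step 4: Type III.** Let $Q$ be a cell with no secure action, and put $t=\theta b^{-1/2}$ for a small constant $\theta$. There are two cases.

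If $Q$ has no leader, put $u_0=w=o_Q$. Use $w$ with budget $b$, and the points $o_Q+tx_c$ for $c\in A_Q$ with budget $B$.

Otherwise let $a$ be a leader. It is auditable by (ii), so it violates (2). Thus there are $u_0,u_1\in Q$, $v_1\in\mathcal P$ and $a'\in A(u_0)$ such that
$$Sv_1=Su_1\text{ on }Z(u_0),\qquad\langle\ell_a-\ell_{a'},v_1\rangle>0.$$
By mixing the same small amount of $o_Q$ into $u_1$ and $v_1$, we may assume that $A(u_1)=A_Q$. Since $v_1-u_1\in X_Q$ and $a$ is a leader, $\langle\ell_c-\ell_{a'},v_1\rangle>0$ for every $c\in A_Q$. Use
$$w=(1-t)u_0+tu_1\ \text{ with budget }b,\qquad v=(1-t)u_0+tv_1\ \text{ with budget }B.$$
Actions in $A_Q$ have gap $\gtrsim t$ at $v$, and all other actions have gap $\gtrsim t$ at $w$.

In both cases the signal probabilities agree with those of $w$ on $Z(u_0)$. On the other coordinates they differ by $O(t)$ and are bounded away from zero. Using (12), every action in $A(u_0)$ therefore has score $\gtrsim nt/B$.

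Every other action has gap $\gtrsim1$ at $w$ and divergences $O(t^2)$, so its score is $\gtrsim1/(b/n+\theta^2)$. For small $\theta$ and large $n$ this exceeds the bound in (11). Hence $B\gtrsim nb^{-1/2}$. ∎

## E Lower bound for Theorem 3

In this section $C$ denotes a universal constant that may change between displays. Put $\beta_h=(1+\max_{m\le n}\rho_m)b_h(n)$. For every $m\le n$ there is a policy $\pi_m$ with
$$R_m(\pi_m,J_h)\le\beta_h\sqrt{m/n}\qquad\text{for all }h.$$
Fix $H,w,(\nu_h)$ in (4). Let $I(c)$ be the denominator, and let $\kappa$ be the smallest ratio when $b_h$ is replaced by $\beta_h$. We must show that $\kappa\le C\Lambda$, and may assume that $\kappa>0$.

**Step 1: Passing to the means.** Let $u_h$ be the mean of $\nu_h$, and define
$$L(v)=\min_a\langle\ell_a,v\rangle,\qquad\Gamma=\sum_{h\in H}\frac{L(u_h)-\mathbb E_{\nu_h}L(v)}{\beta_h}\ge0.$$
The numerator of the ratio equals $\Gamma+\sum_h\Delta(c,u_h)/\beta_h$. By convexity of $D$, Lemma 5 applies to the points $u_h$. Writing $y_m$ for its quantity $y$ under $\pi_m$, we obtain
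$$\kappa y_m\le2m\Gamma+6N\sqrt{m/n}.\tag{13}$$
Since $y_n=1/8$, this gives $\kappa\le16n\Gamma+48N$. It remains to bound $\Gamma$.

**Step 2: Comparing pairs.** Fix $h$, and let $\mu_j$ be the law of the average of $2^j$ independent draws from $\nu_h$. Let $\tau$ and $d_m(v)$ be the stopping time and divergence in the proof of Lemma 5 for $\pi_m$. Then $\mathbb P_w(\tau<m)\le8y_m$. Convexity and Lemma 4 give $\mathbb E_{\mu_j}d_m(v)\le4y_m$.

Call $v\in\mathcal P_{J_h}$ *hidden at $m$* if $8y_m+d_m(v)<1/4$. By Markov's inequality, this fails with $\mu_j$-probability at most $48y_m$. For a hidden $v$, apply Lemma 4 to the regret up to time $\tau$, truncated at $12\beta_h\sqrt{m/n}$. This gives
$$\mathbb P_w\Big(\sum_{t\le m}\Delta(A_t,v)\ge12\beta_h\sqrt{m/n}\Big)\le8y_m+\frac14+d_m(v)<\frac12.$$
If $v$ and $v'$ are both hidden, some action sequence lies outside both of these events. Hence
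$$\psi(v,v'):=\min_c\big(\Delta(c,v)+\Delta(c,v')\big)\le24\beta_h/\sqrt{mn}.$$
For $m=1$ this holds for every pair, because the law of the first action does not depend on the outcomes.

For each pair, consider the first $m\in\{2,4,8,\dots\}\cap[n]$ at which one of the points is not hidden, and use the bound at $m/2$. If there is no such $m$, use the largest power of two in $[n]$. Summing over these powers of two and using (13),
$$\mathbb E_{\mu_j\otimes\mu_j}\psi\le C\beta_h\Big(\frac1n+\sum_m\frac{y_m}{\sqrt{mn}}\Big)\le C'\beta_h\Big(\frac1n+\frac{\Gamma+\Lambda/n}\kappa\Big)\tag{14}$$
for a universal constant $C'$.

**Step 3: Telescoping.** We have $\psi(v,v')=2L((v+v')/2)-L(v)-L(v')$. The left side of (14) is therefore $2(\mathbb E_{\mu_{j+1}}L-\mathbb E_{\mu_j}L)$. For $j^*=\lceil\log_2(Kn^2)\rceil$,
$$L(u_h)-\mathbb E_{\mu_{j^*}}L\le\mathbb E_{\mu_{j^*}}\max_a\langle\ell_a,u_h-v\rangle\le\sqrt{K2^{-j^*}}\le1/n.$$
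Sum (14) over $j<j^*$, divide by $\beta_h\ge1$, and sum over $h$. This gives
$$\Gamma\le C\Lambda\Big(\frac1n+\frac{\Gamma+\Lambda/n}\kappa\Big).$$
Either $\kappa\le2C\Lambda$, or this inequality implies $n\Gamma\le(2C+1)\Lambda$. In the second case Step 1 completes the proof. ∎

## F Gallery

In Exhibits 1, 2, 3 and 5 the two guesses are the only Pareto optimal actions. Their loss difference can be estimated by asking, and only the guesses are optimal throughout the wall of the full game. These games are therefore hard.

**Exhibit 1 (type IV).** Take Example 1 with $J=\{y=0\}$. At its wall the label is uniform, and asking is optimal and observes the wall. Asking is not auditable, and the guesses reveal nothing.

**Exhibit 2 (type I).** Add to Example 1 an action that has loss $1$ and reveals $y$. Its signal $y=1$ belongs to $Z(u_0)$ for every $u_0\in U$, so the hypothesis of (2) forces $v\in U$. If $u_0$ is on the wall, the signals from asking then force $v=u$. Otherwise $A(u_0)$ is a single action. All actions are auditable, so every action in $A_Q$ is secure on $Q$.

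**Exhibit 3 (type II).** Let the outcomes be $(x,y_1,y_2)\in\{0,1\}^3$ with $y_1\ge y_2$, and let the surcharge be $y=y_1-y_2$. Besides guessing and asking, there are two actions with loss $1$, which reveal $y_1$ and $y_2$ respectively. Take $J=\{y=0\}$.

All expected losses are functions of $Sv$, so all actions are auditable. Each guess is secure on its cell, because for $u_0$ on the wall the hypothesis of (2) fixes the law of $x$. Asking is not secure on the wall: take $u_0=u=o_W$, and let $v$ have a uniform label and $y=1$. This game with five actions and six outcomes exhibits the exponent $8/15$.

**Exhibit 4 (type III).** Consider dynamic pricing with three prices and three valuations:
$$(\ell_{ci})=\frac12\begin{pmatrix}0&1&2\\1&0&1\\1&1&0\end{pmatrix},\qquad\text{price }c\text{ reveals whether }i\ge c.$$
The matrix $S$ is injective, so the game is globally observable and all actions are auditable. It is hard because prices $1$ and $3$ share a wall and neither detects the direction $(1,-1,0)$.

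For $J=\{1,3\}$ the wall is the point $o=(2/3,0,1/3)$, and price $3$ observes it. Price $1$ is the only action optimal throughout its cell. It violates (2) with $u_0=u=o$ and $v=(1/3,1/3,1/3)$. A seller with regret $O(\sqrt n)$ whenever the middle valuation is absent must therefore have worst-case regret $\Omega(n^{3/4})$.

**Exhibit 5 (the logarithm).** Add to Example 1 an outcome equal to the fair mixture of $(0,0)$ and $(1,0)$. Let $J$ consist of this outcome and $(0,0)$. There is one cell and no wall. The guess $0$ is secure by the argument in Exhibit 3, so the type is I.

Suppose that $R_n(\pi,J)\le b=O(\sqrt n)$ and that $B=R_n(\pi)\le n/16$. Put $\epsilon=4B/n$. Let $u\in U$ have $\mathbb P(x=1)=1/2-\epsilon$, and let $v$ have $\mathbb P(x=1)=1/2+\epsilon$ and $y=1$. Let $\mathcal E$ be the event that the learner guesses $1$ in at least half of the rounds.

The regret bounds imply that $\mathbb P_v(\mathcal E)\ge3/4$ and $\mathbb P_u(\mathcal E)\le b/(4B)$. Under $v$ the learner asks at most $2B$ times in expectation. By data processing and the chain rule for relative entropy,
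$$\tfrac34\log(4B/b)-\log2\le\mathrm{KL}(\mathbb P_v,\mathbb P_u)\lesssim B\epsilon^2=16B^3/n^2.$$
Together with (12), this gives $B\gtrsim n^{2/3}\log^{1/3}n$, which matches Theorem 1(b).
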